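# When Do Local Funnel Controllers Compose? Completely-S and P-Matrix Conditions for Collaborative Signal Temporal Logic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funnel controllers enforce signal temporal logic (STL) tasks by pushing ever harder as a constraint nears violation. We determine when such controllers, designed separately for each constraint, work together. The setting is an unknown control-affine multi-agent system with bounded disturbances, unconstrained inputs and a compact funnel region. The task graph is arbitrary and the predicates need not be concave. If the matrix of interactions between simultaneously active constraints is completely-S, then every choice of barrier laws enforces all funnels with bounded inputs. If the principal minors of this matrix do not vanish, the condition is also necessary: when it fails, every choice of barrier laws fails from an open set of initial states. In particular, the standard componentwise prescribed performance controller works for every strict-feedback system with P-matrix gains, although such gains need not be definite or even stable. For first-order systems with constant gain, it works if and only if the gain is a P-matrix. Finally, local controllers that store two integers succeed whenever the active principal minors are nonzero, even for state-dependent gains of unknown sign.

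**Index Terms.** Multi-agent systems, signal temporal logic, assume-guarantee contracts, prescribed performance control, completely-S matrices, P-matrices.

## I. Introduction

Multi-agent systems are increasingly asked to fulfil timed, collaborative tasks, and signal temporal logic (STL) is a common language for them. Prescribed performance control (PPC) [2], [3] and funnel control [4] enforce such tasks at almost no computational cost. Each predicate is confined to a time-varying funnel by a closed-form feedback that diverges at the funnel boundary [5], [6].

The difficulty is composition. A push that protects one task can harm another, whose controller then pushes back harder. Liu, Saoud and Dimarogonas [1] gave a compositional treatment based on assume-guarantee contracts. Their controller theorem requires an acyclic task graph, concave robustness functions and known input matrices of full row rank. Each agent also acts on every task that involves it. Acyclicity is still assumed in the recent observer-based extension [7].

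The goal of this paper is to find the condition that actually decides whether local funnel controllers compose. It has a simple reading: *whenever some of the active constraints push, at least one of those that push must gain.* Matrices with this property are called completely-S. We prove that the condition is sufficient, and that it is necessary when the active principal minors are nonzero. For two-sided funnels and a constant gain, it says that all principal minors are positive.

**Related work:** Multivariable PPC and funnel control usually assume that the gain matrix $\Gamma$ has a sign-definite symmetric part [3], [4]. Relaxed controllability conditions appear in [8], [9], the latter by means of auxiliary matrices. Any condition of the form $Q\Gamma+\Gamma^\top Q\succ0$ with $Q\succ0$ places the spectrum of $\Gamma$ in the open right half-plane. So does the H-matrix condition used for distributed high-gain adaptation in [10]. Our condition does not. In [11], several constraints are merged into one funnel, which requires access to all of them. An exact compositional criterion for the invariance of product sets is given in [12]; Remark 8 explains why we go beyond boxes.

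The closest mathematical precedents come from queueing theory. There, completely-S matrices characterize solvability of the Skorokhod problem in an orthant [13] and the existence of semimartingale reflecting Brownian motion [14], [15]. We borrow the use of weighted sums of slacks from that literature. A planar diffusion with oblique singular repulsion is studied in [16]. Section IV-C uses two classical ideas, separation of gains [17] and switching through trial controllers [18], [19]. We are not aware of an earlier PPC result for general P-matrices, or of a necessary and sufficient condition for componentwise barrier laws.

We make three contributions.

- **Compositionality.** On a compact funnel region, the completely-S condition guarantees all funnels, with an explicit margin (Theorem 7). For nondegenerate interactions it is exact (Theorem 10 and Corollary 11).
- **Controllability.** The standard PPC law works unchanged for strict-feedback systems with P-matrix gains. Already for first-order systems with constant gain, no weaker condition suffices (Theorem 13).
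- **Design beyond barrier laws.** Local controllers with memory handle every nondegenerate problem with a compact funnel region. The gains may depend on the state, and there may be more constraints than inputs (Theorem 14).

## II. Preliminaries and Problem Formulation

**Notation:** Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, and $|\cdot|$ is the Euclidean norm. The principal submatrix of $M$ on an index set $J$ is $M_J$, and $\det M_\emptyset=1$. We write $\ln_+=\max(0,\ln)$, and $\operatorname{sat}$ is the projection of $\mathbb R$ onto $[-1,1]$.

### A. Signal temporal logic and funnels

We use the fragment of [1]. A task has the form $\mathsf G_I\psi$, $\mathsf F_I\psi$ or $\mathsf F_I\mathsf G_{I'}\psi$. Here $\mathsf G$ means "always", $\mathsf F$ means "eventually", $I$ and $I'$ are compact intervals, and $\psi$ is a conjunction of predicates $\rho(x)\ge0$.

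Following [5], choose a time window on which $\psi$ is to hold. In the three cases it is $I$, one instant of $I$, or a shift of $I'$ by an instant of $I$. Give each predicate a lower funnel boundary that is at least $r_0>0$ on the window. If every predicate function stays above its boundary, the task holds with robustness at least $r_0$. Upper boundaries may be added.

Collect all boundaries in a signal $\vartheta(t)$ and put $z=(x,\vartheta)$. The specification is then implied by $q$ constraints

$$s_a(z(t))>0\quad\text{for all }t,\qquad a=1,\dots,q. \tag{1}$$

We call $s_a$ the *slack* of constraint $a$. A two-sided funnel contributes two constraints.

### B. Multi-agent systems

The stacked state of the agents obeys

$$\dot x=f(x)+g(x)u+d(t).$$

The drift $f$ includes the dynamical couplings and any nominal feedback. The matrix $g$ need not be known, square or block diagonal.

Each constraint has an input direction $p_a(z)$ and a scalar *push* $\lambda_a$, and $u=\sum_ap_a\lambda_a$. In a *selfish* design, $p_a$ involves only the inputs of the agent that owns the constraint. In the *cooperative* design of [1], $p_a=g^\top\nabla_xs_a$. With $V_a=(gp_a,0)$ and $\zeta=(f+d,\dot\vartheta)$ we have

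$$\dot z=\zeta(t)+\sum_{a=1}^qV_a(z)\lambda_a . \tag{2}$$

**Assumption 1.** The maps $f,g,p_a,\nabla s_a$ are locally Lipschitz, $d$ is measurable and bounded, and $\vartheta$ is bounded and Lipschitz. With $\Theta$ the closure of the range of $\vartheta$, the funnel region
$$Z=\{(x,\vartheta):\vartheta\in\Theta,\ s_a(x,\vartheta)\ge0\text{ for all }a\}$$
is compact.

Compactness corresponds to the well-posedness assumption of [1]. It gives a constant $D$, unknown to the agents, such that $|\zeta|\le D$ while $z\in Z$.

### C. Interaction among constraints

The *interaction matrix* has entries
$$M_{ab}(z)=\nabla s_a(z)\cdot V_b(z).$$
Thus $M_{ab}$ is the effect of push $b$ on slack $a$. Let $J(z)=\{a:s_a(z)=0\}$. When $J(z)\ne\emptyset$, we call $M_{J(z)}(z)$ the *active matrix* at $z$.

**Definition 2.** A square matrix $M$ is

- *completely-S* if, for each nonzero $\lambda\ge0$, some index $a$ has $\lambda_a>0$ and $(M\lambda)_a>0$;
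- a *P-matrix* if all its principal minors are positive;
- *nondegenerate* if all its principal minors are nonzero.

Completely-S matrices are also called strictly semimonotone. All three properties pass to principal submatrices. We use two classical facts; see [20].

**(F1)** (Ville.) For a real matrix $A$, exactly one of the following holds: $A\lambda\le0$ for some nonzero $\lambda\ge0$, or $v^\top A>0$ for some $v\ge0$.

**(F2)** (Fiedler and Pták.) $\Gamma$ is a P-matrix if and only if each $y\neq0$ has an index $i$ with $y_i(\Gamma y)_i>0$. Equivalently, $\Sigma\Gamma\Sigma$ is completely-S for every diagonal $\Sigma$ with entries $\pm1$.

### D. Problem statement

A controller *enforces the funnels* if the following holds for every initial time $t_0\ge0$, every initial state with positive slacks and every bounded $d$. The solution exists on $[t_0,\infty)$, its inputs are bounded, and its slacks are bounded away from zero.

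**Problem 3.** Determine when pushes computed separately, each from its own constraint, enforce the funnels.

## III. Contracts and Compositional Reasoning

### A. Contracts for constraints and coalitions

The local contract describes the push and says nothing about the plant.

**Definition 4.** (Barrier contract) Let $\underline\beta,\overline\beta:(0,\infty)\to[0,\infty)$ be nonincreasing, with $\underline\beta(s)\to\infty$ as $s\to0$. Constraint $a$ satisfies the *barrier contract* if, under the assumption that all slacks are positive, it guarantees

$$\underline\beta(s_a)\le\lambda_a\le\overline\beta(s_a). \tag{3}$$

A *barrier controller* is a feedback, locally Lipschitz inside the funnels, for which all constraints satisfy (3) with some pair of envelopes.

**Example 5.** Consider a funnel $|e|<\gamma(t)$, with $\gamma$ bounded and bounded away from zero. Its slacks are $s^\pm=\gamma\mp e$. The standard PPC law [3] is

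$$u=-\kappa\ln\frac{\gamma+e}{\gamma-e},\qquad\kappa>0. \tag{4}$$

It equals $\lambda^--\lambda^+$, where $\lambda^\pm=\kappa\ln_+(s^\mp/s^\pm)$. These pushes satisfy (3) with envelopes $\kappa\ln_+(\inf\gamma/s)$ and $\kappa\ln_+(2\sup\gamma/s)$. The law of [1] multiplies the logarithm by $1/s^++1/s^-$, and is also a barrier law.

A single constraint cannot guarantee its own slack, because other pushes may be much larger than its own. A coalition can guarantee something about a weighted average of its slacks.

Fix a compact set $K$ on which all slacks are nonnegative. Let $L\ge1$ bound all $|V_a|$ and $|\nabla s_a|$ on its convex hull. A path is *admissible* if it is locally absolutely continuous, lies in $K$, has positive slacks, and satisfies (2) and (3) with $|\zeta|\le D$.

**Proposition 6.** (Coalition contract) Let $v$ be a probability vector on a set $J$ of constraints, and put $h=\sum_{a\in J}v_as_a$. Let $c\in(0,1]$ and $\varepsilon,\varepsilon'>0$ satisfy

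$$\underline\beta(2\varepsilon')\ge\frac{2L}{c}\Big(D+qL\,\overline\beta(\varepsilon/2)\Big). \tag{5}$$

Along an admissible path, at almost every time at which
$$v^\top M_J(z)\ge c\mathbf 1^\top,\qquad s_b\ge\varepsilon/2\ \text{ for }b\notin J,\qquad h\le2\varepsilon',$$
we have
$$\dot h\ge\frac{c}{4L}|\dot z|.$$

*Proof:* See the appendix. ∎

The guarantee compares the gain in slack with the distance travelled. This is what allows $M$ to depend on the state, even though no bound on the speed is known in advance.

### B. Compositional reasoning for arbitrary interconnections

**Theorem 7.** Suppose that every active matrix on the compact set $K$ is completely-S. Then there are $r,c\in(0,1]$, depending only on $K$, the $s_a$ and the $V_a$, with the following property.

Consider an admissible path on $[t_0,T)$, $T\le\infty$. Put $\varepsilon_0=\min\{r,\min_as_a(z(t_0))\}$. Choose $\varepsilon_1,\dots,\varepsilon_q>0$ successively so that

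$$\varepsilon_{j+1}\le\frac{c\,\varepsilon_j}{9L^2}\quad\text{and (5) holds for }(\varepsilon,\varepsilon')=(\varepsilon_j,\varepsilon_{j+1}). \tag{6}$$

Then $s_a>\varepsilon_q$ and $\lambda_a\le\overline\beta(\varepsilon_q)$ on $[t_0,T)$, for every $a$.

Suppose in addition that, on $(0,1]$, the envelopes agree up to multiplicative and additive constants with $\beta(s)=\ln(1/s)$, with $\beta(s)=s^{-p}$ for some $p>0$, or with $\beta(s)=s^{-1}\ln(1/s)$. Then
$$\lambda_a\le C\big(1+D+\beta(\varepsilon_0)\big),$$
where $C$ is independent of $D$ and of the path.

*Proof:* See the appendix. ∎

The choice (6) is always possible because $\underline\beta$ diverges. The weights and thresholds occur only in the proof, and no agent needs them. The constant $C$ that we obtain grows at least exponentially with $q$.

**Remark 8.** Consider $\dot e=\Gamma u+d$ with constant funnels, the law (4) in each channel, and $|d_i|\le D$, where $D>0$. One could try agent-level contracts of the form "if the other errors stay in their intervals, so does mine". Let $U_i$ be the magnitude of $u_i$ at the ends of a centered interval. The resulting box is invariant exactly when
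$$\Gamma_{ii}U_i\ge D+\sum_{j\ne i}|\Gamma_{ij}|U_j\quad\text{for all }i.$$
This forces generalized diagonal dominance. Section V-A gives a system that is far from diagonally dominant and is covered by Theorem 7.

### C. Necessity of the condition

The next two results are local and do not use compactness of $Z$.

**Proposition 9.** Suppose that the active matrix at $z^*\in Z$ satisfies $y^\top M_{J(z^*)}(z^*)<0$ for some $y\ge0$. Fix a barrier controller and a bound on $d$. Then $z^*$ has a neighborhood such that every solution starting there with positive slacks reaches the funnel boundary in finite time.

**Theorem 10.** Suppose that the active matrix at some $z^*=(x^*,\vartheta^*)\in Z$ is nondegenerate and not completely-S. Fix a barrier controller and a bound on $d$. For every $t_0$ with $\vartheta(t_0)$ close enough to $\vartheta^*$, there is a nonempty open set of initial states inside the funnels from which the solution reaches the boundary in finite time. This holds for every $d$ within the bound, including $d=0$.

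*Proofs:* See the appendix. ∎

Raising the gains or steepening the barriers therefore cannot remove the failure.

Nondegeneracy excludes only borderline cases when the active gradients $\nabla_xs_a$ are independent. In that case, arbitrarily small changes of the fields $V_a$ turn the active matrix $M$ into $M-\epsilon I$. If $M$ is not completely-S, then for small $\epsilon>0$ this matrix satisfies the hypothesis of Theorem 10.

## IV. Distributed Controller Design

### A. Global task satisfaction

**Corollary 11.** Under Assumption 1, consider the following statements.

1. Every active matrix on $Z$ is completely-S.
2. Every barrier controller enforces the funnels, and hence the STL tasks.
3. Some barrier controller enforces the funnels.

Then 1) ⇒ 2) ⇒ 3). If all active matrices are nondegenerate, the three statements are equivalent.

For the two natural designs, the condition takes a concrete form.

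**Corollary 12.** Let Assumption 1 hold.

(i) In the cooperative design, statement 1) holds if and only if, at each point of $Z$, no nontrivial nonnegative combination of the active vectors $g^\top\nabla_xs_a$ vanishes.

(ii) Let each agent $i$ have one function $\rho_i$, confined to a two-sided funnel whose width is bounded away from zero. Let it push along $p_i$ at the lower boundary and along $-p_i$ at the upper one. Put $\Gamma_{ij}=\nabla\rho_i^\top gp_j$. Statement 1) holds if $\Gamma$ is a P-matrix on $Z$. In particular, it holds if, on $Z$, $\Gamma_{ii}>0$ and

$$\prod_{(i,j)\in\mathcal C}(-\Gamma_{ij})\le0 \tag{7}$$

for every directed cycle $\mathcal C$ of length at least two.

*Proofs:* See the appendix. ∎

Part (i) is a Mangasarian–Fromovitz condition. The hypotheses of [1] make the active vectors linearly independent, so task satisfaction by the controller of [1] is a special case.

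Condition (7) is the classical sign condition of qualitative matrix theory [21]. It holds trivially when the graph of $\Gamma$ is acyclic, and then no agent needs to act on another agent's task. Cycles that form negative feedback loops are harmless however strong they are.

### B. Prescribed performance control with P-matrix gains

Consider the strict-feedback system

$$\dot x_k=f_k(x_1,\dots,x_k)+\Gamma_k(x_1,\dots,x_k)\,x_{k+1}+d_k(t),\qquad k=1,\dots,\nu, \tag{8}$$

with $x_k\in\mathbb R^n$ and $x_{\nu+1}=u$. The maps $f_k,\Gamma_k$ are unknown and locally Lipschitz, and the $d_k$ are measurable and bounded.

Let the reference $\alpha_0$ and the widths $\gamma_{k,i}$ be bounded and Lipschitz, with $\inf\gamma_{k,i}>0$. The approximation-free controller of [3], with arbitrary gains $\kappa_{k,i}>0$, is

$$e_k=x_k-\alpha_{k-1},\qquad\alpha_{k,i}=-\kappa_{k,i}\ln\frac{\gamma_{k,i}+e_{k,i}}{\gamma_{k,i}-e_{k,i}},\qquad u=\alpha_\nu. \tag{9}$$

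Channel $i$ uses only the $i$th components of the states.

**Theorem 13.**

(i) Suppose that every $\Gamma_k$ is a P-matrix at every point, and that $|e_{k,i}(0)|<\gamma_{k,i}(0)$ for all $k,i$. Then the solution of (8), (9) is global, all signals are bounded, and $\inf_t(\gamma_{k,i}-|e_{k,i}|)>0$ for all $k,i$.

(ii) Consider $\dot x=\Gamma u+d$ with constant $\Gamma$, and fix any reference, widths and gains. The controller (9) keeps the errors inside their funnels, for all initial errors inside them and all bounded $d$, if and only if $\Gamma$ is a P-matrix.

*Proof:* See the appendix. ∎

Recognizing P-matrices is co-NP-complete [22]. By part (ii), so is deciding whether the standard PPC law works for a given rational gain matrix. Unless NP = co-NP, no sound and complete contract system for this question has certificates that are always of polynomial size and checkable in polynomial time.

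### C. Local controllers with memory

Theorem 10 limits barrier controllers. We now show that decentralized control can go further. For $m\ge1$, put

$$A_m=m!,\qquad\eta_m=(m!)^{-2},\qquad\delta_m=\eta_m/m.$$

Give the constraints pairwise disjoint infinite sets of *levels* $m$. For example, constraint $a$ may take the odd multiples of $2^a$. It discards the levels with $2\eta_m\ge s_a(z(t_0))$ and treats the others in increasing order, as follows.

1. **Wait.** Apply $\lambda_a=0$ until $s_a=2\eta_m$.
2. **Stage $m$.** For $k=1,\dots,m$, run *trial* $k$: apply
$$\lambda_a=(-1)^kA_m\operatorname{sat}\!\Big(\frac{2\eta_m-s_a}{\delta_m}\Big) \tag{10}$$
until $|s_a-2\eta_m|=k\delta_m$.
3. After trial $m$, go to the next level and wait again.

The push reads only its own slack and stores only $(m,k)$. It does not use the plant, the control directions, the task graph or the number of constraints.

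**Theorem 14.** Under Assumption 1, if every active matrix on $Z$ is nondegenerate, then this controller enforces the funnels and switches only finitely many times.

*Proof:* See the appendix. ∎

The levels order the constraints during operation. A constraint sees those at lower levels as small disturbances, and those at higher levels as equality constraints. Its effective gain is then a ratio of two principal minors, and one of any two successive trials has the right sign. Because the gains grow factorially and the slacks must be measured exactly, Theorem 14 should be read as an existence result.

## V. Case Study

Both examples are analytical.

### A. A ring of nonconcave tasks

Consider three agents $\dot x_i=f_i(x)+u_i+d_i$, with indices modulo 3. Agent $i$ measures
$$\rho_i=x_i+\chi\,(2x_{i+1}+\sin x_{i+1}),\qquad\chi=\pm3.$$
Its task is $\mathsf F_I\mathsf G_{I'}(|\rho_i|\le1)$, encoded by a funnel $|\rho_i|<\gamma_i(t)$. It uses only its own input.

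The matrix $\Gamma=\partial\rho/\partial x$ has unit diagonal and entries $\Gamma_{i,i+1}=\chi(2+\cos x_{i+1})$. Its proper principal minors equal 1, and
$$\det\Gamma=1+\chi^3\Pi,\qquad\Pi=\prod_i(2+\cos x_i)\in[1,27].$$
The map $x\mapsto\rho$ is a bounded perturbation of an invertible linear map. Hence it is proper and onto, so $Z$ is compact and every corner of the funnels occurs.

For $\chi=3$, $\Gamma$ is a P-matrix, and every barrier controller enforces the tasks. Yet at every state two eigenvalues of $\Gamma$ have real part $1-\frac32\Pi^{1/3}<0$. No condition of the form $Q\Gamma+\Gamma^\top Q\succ0$ with $Q\succ0$ applies.

For $\chi=-3$, $\Gamma$ is nondegenerate and $\Gamma\mathbf 1<0$. By Theorem 10, every barrier controller fails near the corner where the three upper constraints are active. The controller of Theorem 14 succeeds for both values of $\chi$.

### B. Collision avoidance for mobile robots

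Consider planar robots $\dot x_i=u_i$ with slacks $s_{ij}=(|x_i-x_j|^2-1)/2$. Each pair has a barrier push $\lambda_{ij}=\lambda_{ji}$, and
$$u_i=\sum_{j\ne i}w_{ij}\lambda_{ij}(x_i-x_j),\qquad w_{ij}>0.$$

If $w_{ij}=w_{ji}$, the weights can be absorbed in the pushes, and this is the cooperative design. Dilating the configuration increases every active slack, so no nontrivial nonnegative combination of active gradients vanishes. Theorem 7 then excludes contact along every bounded trajectory.

With unequal weights, contact can occur in the empty plane. Identify the plane with $\mathbb C$ and let $\omega=e^{2\pi\mathrm i/3}$. Place three inner robots at $x_k=\omega^k/\sqrt3$ and three outer robots at $x_k'=x_k+\omega^ke^{\mathrm i\pi/12}$. The active constraints are the three sides of the triangle and the three pairs $(x_k,x_k')$.

Let $x_k$ react with weight 1 to $x_{k-1}$ and to $x'_k$, and let all other weights be $w=1/50$. Under a push $\lambda$ on each side and $\lambda'$ on each outer pair,
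$$\dot x_0=\lambda(e^{\mathrm i\pi/6}+we^{-\mathrm i\pi/6})-\lambda'e^{\mathrm i\pi/12},\qquad\dot x_0'=w\lambda'e^{\mathrm i\pi/12}.$$
The two kinds of slack then change at rates $R\,(\lambda,\lambda')^\top$, where
$$R=\begin{pmatrix}\frac32(1+w)&-\sqrt3\cos\frac\pi{12}\\[2pt]-\cos\frac\pi{12}-w\cos\frac\pi4&1+w\end{pmatrix}\approx\begin{pmatrix}1.530&-1.673\\-0.980&1.020\end{pmatrix}.$$

The four $3\times3$ blocks of the active matrix are circulant, so their column sums are the entries of $R$. Both entries of $(1,\,1.6)R$ are below $-0.03$. Proposition 9 therefore applies with $y=(1,1,1,1.6,1.6,1.6)$. From every collision-free configuration close enough to this one, two robots touch in finite time, whatever barrier function is used.

## VI. Conclusions

On a compact funnel region, barrier controllers compose whenever the active matrices are completely-S. For nondegenerate problems, they compose only then. This replaces acyclicity and concavity for collaborative STL tasks, and it identifies P-matrices as the exact class of constant gains for the standard first-order PPC law. With local memory, nondegeneracy alone suffices.

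We have not treated prescribed input limits, measurement noise or systems that are not affine in the input. The converse also says nothing about static feedback that is not of barrier type.

## Appendix: Proofs

**Proof of Proposition 6.** Put $\Lambda=\sum_{a\in J}\lambda_a$ and $E=D+qL\overline\beta(\varepsilon/2)$. The drift and the pushes outside $J$ contribute a vector of norm at most $E$ to $\dot z$.

Since $v$ is a probability vector, some $a\in J$ has $s_a\le h\le2\varepsilon'$. All pushes are nonnegative, so (3) and (5) give $\Lambda\ge2LE/c$. Therefore
$$\dot h\ge c\Lambda-LE\ge\frac c2\Lambda,\qquad|\dot z|\le L\Lambda+E\le2L\Lambda.$$
The claim follows. ∎

**Proof of Theorem 7.**

*Step 1: uniform weights.* We claim that there are $r,c\in(0,1]$ with the following property. If $z\in K$, $J\neq\emptyset$ and $s_a(z)\le r$ for all $a\in J$, then some probability vector $v$ satisfies

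$$v^\top M_J(z')\ge c\mathbf 1^\top\quad\text{whenever }|z'-z|\le r. \tag{11}$$

Otherwise there are counterexamples $(z_n,J_n)$ for $r=c=1/n$. Along a subsequence, $J_n=J$ and $z_n\to z^*\in K$, with $J\subseteq J(z^*)$. The matrix $M_J(z^*)$ is completely-S. By (F1), some probability vector $v$ has $v^\top M_J(z^*)>0$. By continuity, this $v$ satisfies (11) at $z_n$ for large $n$, a contradiction.

*Step 2: choice of a coalition.* Suppose that some slack is at most $\varepsilon_q$ at a time $t_1$. The other $q-1$ slacks cannot meet all $q$ intervals $(\varepsilon_{j+1},\varepsilon_j]$, $0\le j<q$. Choose an interval that contains no slack, and let
$$J=\{a:s_a(z(t_1))\le\varepsilon_{j+1}\}.$$
Then $J\ne\emptyset$, and $s_b(z(t_1))>\varepsilon_j$ for $b\notin J$. Take $v$ from Step 1 at $z(t_1)$, and put $h=\sum_{a\in J}v_as_a$. Thus $h(t_1)\le\varepsilon_{j+1}$.

*Step 3: following the path backwards.* Let $\tau\in[t_0,t_1]$ be the smallest time such that

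$$h(t)\le2\varepsilon_{j+1},\qquad|z(t)-z(t_1)|\le\frac{\varepsilon_j}{2L}\qquad\text{for all }t\in[\tau,t_1]. \tag{12}$$

On this interval (11) applies, and $s_b\ge\varepsilon_j/2$ for $b\notin J$. Integrating the guarantee of Proposition 6 gives
$$\frac c{4L}|z(t_1)-z(\tau)|\le h(t_1)-h(\tau).$$
Since $h(\tau)>0$, we obtain from (6)
$$h(\tau)\le\varepsilon_{j+1},\qquad|z(t_1)-z(\tau)|\le\frac{4L\varepsilon_{j+1}}c\le\frac{4\varepsilon_j}{9L}.$$
Both inequalities in (12) are therefore strict at $\tau$. Minimality forces $\tau=t_0$. But $h(t_0)\ge\varepsilon_0>\varepsilon_{j+1}$, a contradiction. Hence all slacks exceed $\varepsilon_q$, and (3) bounds the pushes.

*Step 4: the linear bound.* Each listed $\beta$ satisfies $\beta(\theta s)\le C_\theta(1+\beta(s))$ on $(0,1]$, for fixed $\theta\in(0,1)$. For a suitable constant $C_1\ge1$, condition (5) follows from
$$\beta(2\varepsilon_{j+1})\ge C_1(1+D+\beta(\varepsilon_j)).$$
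Take the largest $\varepsilon_{j+1}$ that satisfies this and the first inequality in (6). One of the two is then an equality, so
$$\beta(\varepsilon_{j+1})\le C_2(1+D+\beta(\varepsilon_j)).$$
Iterating $q$ times proves the bound. ∎

**Proof of Proposition 9.** Let $J=J(z^*)$, $h=\sum_{a\in J}y_as_a$ and $\Lambda=\sum_{a\in J}\lambda_a$. Choose a closed ball $B$ around $z^*$ on which $y^\top M_J\le-c\mathbf 1^\top$ for some $c>0$, and on which the slacks outside $J$ are bounded away from zero. The pushes outside $J$ are then bounded. So, inside $B$ and the funnels,
$$\dot h\le-c\Lambda+C,\qquad1+|\dot z|\le C(1+\Lambda)$$
for some constant $C$.

By (3), we can shrink $B$, to a radius $\varrho$, so that $\Lambda\ge\max\{1,2C/c\}$ there. Then
$$\dot h\le-\frac c{4C}(1+|\dot z|).$$
Since $h>0$ inside the funnels, elapsed time plus arc length is at most $4Ch(t_0)/c$ while the solution stays in $B$.

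Start within $\varrho/2$ of $z^*$, with $h(t_0)<c\varrho/(8C)$. The solution then cannot leave $B$. It has finite lifetime and finite length, so it converges. If all slacks were positive at the limit, the solution could be continued. Hence the limit lies on the boundary. ∎

**Proof of Theorem 10.** Let $J=J(z^*)$. Since the active matrix is not completely-S, there are a nonempty $J'\subseteq J$ and $\lambda>0$ with $M_{J'}(z^*)\lambda\le0$. Choose $J'$ minimal with this property, and put $N=M_{J'}(z^*)$.

We claim that $y^\top N<0$ for some $y\ge0$. If not, (F1) applied to $-N$ gives a nonzero $\mu\ge0$ with $N\mu\ge0$. Choose $t>0$ so that $\lambda-t\mu$ is nonnegative and has a zero entry. We have $N(\lambda-t\mu)\le0$, so minimality of $J'$ forces $\lambda=t\mu$. Then $N\lambda$ is both nonnegative and nonpositive. Thus $N\lambda=0$, contradicting nondegeneracy.

Because $M_J(z^*)$ is nonsingular, the gradients $\nabla_xs_a$, $a\in J$, are independent. The map $(x,\vartheta)\mapsto((s_a)_{a\in J},\vartheta)$ is therefore open near $z^*$. For $\vartheta(t_0)$ close to $\vartheta^*$, there is a point $z'=(x',\vartheta(t_0))\in Z$ near $z^*$ whose active set is exactly $J'$. By continuity, $y^\top M_{J'}(z')<0$.

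Openness also gives states with all slacks positive, at time $t_0$, arbitrarily close to $x'$. Apply Proposition 9 at $z'$. ∎

**Proof of Corollary 11.** Under 1), Theorem 7 with $K=Z$ confines each maximal solution to a compact set on which all slacks are positive. The solution is therefore global and has bounded inputs, which gives 2). Barrier controllers exist, so 2) implies 3). Under nondegeneracy, Theorem 10 shows that 3) implies 1). ∎

**Proof of Corollary 12.** (i) Here $M_{ab}=p_a\cdot p_b$. Let $\lambda\ge0$ be nonzero and supported on the active set. If $\sum_a\lambda_ap_a\ne0$, then $\lambda^\top M\lambda>0$, so $\lambda_a(M\lambda)_a>0$ for some $a$. If $\sum_a\lambda_ap_a=0$, then $M\lambda=0$ and the active matrix is not completely-S.

(ii) The two constraints of one funnel are never active together. Each active matrix thus has the form $\Sigma\Gamma_J\Sigma$, and (F2) applies. For the last claim, expand $\det\Gamma_J$ over permutations. A cycle $\mathcal C$ of length at least two contributes the factor $-\prod_{\mathcal C}(-\Gamma_{ij})\ge0$, and a fixed point contributes $\Gamma_{ii}>0$. All terms are nonnegative, and the identity gives a positive term. ∎

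**Proof of Theorem 13.** (i) Let $[0,T)$ be the maximal interval on which the solution exists with all errors inside their funnels. We show by induction that $x_k$ and $\alpha_k$ are bounded, with bounded derivatives, and that $e_k$ stays away from its boundaries. The reference $\alpha_0$ is bounded and Lipschitz by assumption.

Suppose the claim holds for all indices below $k$. Then $x_k=e_k+\alpha_{k-1}$ is bounded. With $e_{\nu+1}=0$,
$$\dot x_k=\Gamma_k\alpha_k+\big(f_k+\Gamma_ke_{k+1}+d_k\big),$$
and the term in parentheses is bounded.

Put $z=(x_1,\dots,x_k,\alpha_{k-1},\gamma_k)$, and let $K$ be the closure of its range. Use the slacks $\gamma_{k,i}\mp(x_{k,i}-\alpha_{k-1,i})$. By Example 5, $z$ is an admissible path. Every active matrix has the form $\Sigma(\Gamma_k)_J\Sigma$ and is completely-S by (F2).

By Theorem 7 these slacks are bounded away from zero. Hence $\alpha_k$ is bounded, then $\dot x_k$ is bounded, and then $\dot\alpha_k$ is bounded by (9). This completes the induction. The solution is bounded and stays away from all boundaries, so $T=\infty$.

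(ii) Sufficiency is part (i). Suppose that $\Gamma$ is not a P-matrix.

If $\Gamma$ is nondegenerate, (F2) gives a $\Sigma$ such that $\Sigma\Gamma\Sigma$ is not completely-S. This is the active matrix at a corner of the funnels at time 0, and Theorem 10 applies.

Otherwise $\Gamma_Jy=0$ for some $J$ and some nonzero $y\in\mathbb R^J$. Choose $\ell>0$ with $\ell|y_i|\ge\kappa_i$ whenever $y_i\ne0$. For $0\le t<T<1$, put $\mu(t)=\ell\ln\frac1{T-t}$ and define
$$e_i(t)=-\gamma_i(t)\tanh\frac{y_i\mu(t)}{2\kappa_i}\quad(i\in J),\qquad e_i(t)=\sum_{j\in J}\Gamma_{ij}y_j\int_0^t\mu\quad(i\notin J).$$

Along this path, (9) gives $u_i=y_i\mu$ for $i\in J$. These $e_i$ have bounded derivatives, because $\dot\mu=\ell/(T-t)$ and, for $y_i\ne0$,
$$\operatorname{sech}^2\frac{y_i\mu}{2\kappa_i}\le4(T-t)^{\ell|y_i|/\kappa_i}\le4(T-t).$$
For small $T$, the errors outside $J$ stay within half of their widths, so their inputs are bounded.

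Using $\Gamma_Jy=0$, we see that $\dot e-\Gamma u$ is bounded in every coordinate. The path is therefore the closed-loop solution for the bounded disturbance $d=\dot e-\Gamma u+\dot\alpha_0$. It reaches the boundary at time $T$. ∎

**Proof of Theorem 14.** We use the relations

$$\eta_mA_m\le1,\qquad A_{m-1}=A_m/m,\qquad\eta_{m+1}\le\delta_m/m. \tag{13}$$

During stage $m$, the slack lies in $[\eta_m,3\eta_m]$ and the push has magnitude at most $A_m$. Since $\eta_m>2\eta_{m+1}$, a finished stage leaves the slack above the next threshold.

Fix a large integer $m_0\ge2q+1$. Let $m_a^*$ be the first retained level of constraint $a$ that is at least $m_0$. Until some constraint finishes its stage $m_a^*$, there are finitely many switches, the pushes are bounded, and $s_a\ge\eta_{m_a^*}$ for all $a$. The solution exists and stays in $Z$ during that time. It thus suffices to show that no constraint finishes this stage.

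Suppose that $a$ is the first to do so, and write $m=m_a^*$. Below, $C$ and the $O(\cdot)$ constants depend on the problem and on $D$, but not on $m_0$ or on the levels.

*Step 1: an interval with a fixed ordering.* During this stage, let $S(t)$ be the set of constraints $b$ with $m_b^*>m$ that have entered their stage $m_b^*$. None of them leaves that stage before $a$ finishes. So $S(t)$ only grows, and it changes at most $q-1$ times.

Consider the $q$ pairs of trials $(2,3),\dots,(2q,2q+1)$ of constraint $a$. During at least one pair, $S(t)$ equals a fixed set $S$, except possibly at the endpoints. We work on the time interval of this pair.

Write $S=\{b_1,\dots,b_n\}$, with levels $m_1>\dots>m_n>m$, and put $S_j=\{b_1,\dots,b_j\}$. The set $S$ may be empty. The level sets are disjoint, so every constraint outside $S\cup\{a\}$ has push at most $A_{m-1}$ in magnitude.

*Step 2: elimination of the fields.* By compactness and nondegeneracy, there is $\theta>0$ such that all principal minors of $M_{S\cup\{a\}}$ have magnitude at least $\theta$ on
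$$W=\{z:\operatorname{dist}(z,Z)\le\theta,\ |s_b(z)|\le\theta\text{ for }b\in S\cup\{a\}\}.$$
One $\theta$ serves for all of the finitely many choices of $S$ and $a$.

On $W$, define $V_b^0=V_b$ and, for $j=1,\dots,n$,
$$Y_j=\frac{V_{b_j}^{j-1}}{\nabla s_{b_j}\cdot V_{b_j}^{j-1}},\qquad V_b^j=V_b^{j-1}-\big(\nabla s_{b_j}\cdot V_b^{j-1}\big)Y_j .$$
The matrices $(\nabla s_{b'}\cdot V_b^j)_{b',b}$ are the successive results of Gaussian elimination on $M$. Hence the $j$th denominator equals $\det M_{S_j}/\det M_{S_{j-1}}$, and
$$\mu:=\nabla s_a\cdot V_a^n=\frac{\det M_{S\cup\{a\}}}{\det M_S}.$$
All these fields are bounded and Lipschitz on $W$. Moreover $V_{b_j}^j=0$ and $|\mu|\ge1/C$.

*Step 3: elimination of the large pushes.* Define corrected paths by
$$z^0=z,\qquad z^j=z^{j-1}-s_{b_j}(z^{j-1})\,Y_j(z^{j-1}).$$
We claim that, for large $m_0$, each $z^j$ lies in $W$, that $|z^j-z|\le C\eta_{m_j}$ for $j\ge1$, and that almost everywhere

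$$\dot z^j=\sum_{b\notin S_j}V_b^j(z^j)\lambda_b+O(1). \tag{14}$$

For $j=0$, equation (14) is (2), and $z\in W$ because the slacks in $S\cup\{a\}$ are at most $3\eta_m$.

Assume the claim for $j-1$. Since $s_{b_j}(z)\le3\eta_{m_j}$ and $|z^{j-1}-z|=O(\eta_{m_j})$, we have $s_{b_j}(z^{j-1})=O(\eta_{m_j})$. This gives the distance bound, and hence $z^j\in W$.

All pushes outside $S_{j-1}$ have magnitude at most $A_{m_j}$, so $|\dot z^{j-1}|=O(A_{m_j})$. The product rule gives
$$\dot z^j=\big(I-Y_j\nabla s_{b_j}^\top\big)(z^{j-1})\,\dot z^{j-1}-s_{b_j}(z^{j-1})\,\frac d{dt}Y_j(z^{j-1}).$$
The last term is $O(\eta_{m_j}A_{m_j})=O(1)$, by (13). The first term is $\sum_{b\notin S_j}V_b^j(z^{j-1})\lambda_b+O(1)$. Replacing $z^{j-1}$ by $z^j$ in this sum costs another $O(\eta_{m_j}A_{m_j})$. This proves (14).

*Step 4: one trial cannot finish.* Put $\hat s(t)=s_a(z^n(t))$. By Step 3 and (13),

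$$|\hat s-s_a(z)|\le\frac{C\delta_m}m,\qquad\Big|\frac{d\hat s}{dt}-\mu(z^n)\lambda_a\Big|\le\frac{CA_m}m. \tag{15}$$

The continuous function $\mu(z^n(t))$ has constant sign. So one trial $k\ge2$ of the chosen pair has $(-1)^k\mu>0$.

Let $t_2$ be the end of this trial, and let $t_1$ be the last time in it at which $|s_a-2\eta_m|=(k-1)\delta_m$. On $[t_1,t_2]$, the sign $\sigma$ of $s_a-2\eta_m$ is constant and (10) is saturated. Thus $\lambda_a=-\sigma(-1)^kA_m$, and for large $m_0$,
$$\sigma\frac{d\hat s}{dt}\le-\frac{A_m}C+\frac{CA_m}m<0.$$
The first bound in (15) now gives
$$\delta_m=\sigma\big(s_a(z(t_2))-s_a(z(t_1))\big)\le\frac{2C\delta_m}m.$$
This is impossible when $m_0>2C$. ∎
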